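# Logistic and Poisson Quasi-Likelihood Estimation with a Dimension-Free Number of Least-Squares Fits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized linear models are fitted by repeated weighted least squares, and one repetition is enough when an accurate initial estimator is available. We ask how many fits are needed without one. For logistic and Poisson-type regression with linear predictor bounded by a known number $B$, we give an estimator that uses $\sqrt B$ fits up to logarithmic factors, whatever the design and the number $p$ of parameters. Its weights depend on the responses. Suppose that the mean model is correct or uniformly nearly correct, and that the responses have light tails and means no larger than the sample size. Then the total Kullback–Leibler risk at the design points is at most $p$ plus the approximation error, up to logarithmic factors. If the leverages are also small, a few Newton steps recover the maximum quasi-likelihood estimator to high accuracy.

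We also prove lower bounds for logistic regression in the infinite-sample limit. They apply to procedures that form each observation's weight and working response from its response and its earlier fitted values. In the worst case, risk $\varepsilon$ requires order $\sqrt B\log(1/\varepsilon)$ fits, so our count is optimal in this class up to logarithmic factors. If the weights do not use the responses directly, as in Fisher scoring, the number needed for small $\varepsilon$ is exponential in $B$.

*Keywords and phrases.* Generalized linear models, iteratively reweighted least squares, one-step estimation, quasi-likelihood, computational lower bounds.

## 1 Introduction

Weighted least squares is the computational building block of generalized linear and additive models (McCullagh and Nelder, 1989; Hastie and Tibshirani, 1990). The cost of a likelihood method is therefore naturally measured by the number of least-squares fits it requires. Following Bickel (1975), Fan and Chen (1999) showed that two fits reproduce the asymptotic behavior of the local quasi-likelihood estimator of Fan, Heckman and Wand (1995). The first fit gives an initial estimator and the second is a Newton step.

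That argument works because the mean is almost constant in a shrinking window. With a wide window, an additive model or a general design matrix, the initial least-squares estimator need not be consistent. The general question remains: *how many least-squares fits does it take to do as well as the likelihood?*

Let $n$ be the sample size, $p$ the number of parameters and $B$ a bound on the linear predictor. The geometric convergence guarantees known to us for general designs are of two kinds.

Methods with fixed weights (Böhning and Lindsay, 1988; Agarwal *et al.*, 2014) have a rate governed by the ratio of the largest to the smallest variance. In logistic regression this gives order $e^B$ fits, or $e^{B/2}$ with acceleration.

Trust-region methods avoid the exponential but pay for the size of the design. Up to logarithmic factors, the bound of Carmon *et al.* (2020) can be as large as $n^{1/3}B^{2/3}$. Adil, Bullins and Sachdeva (2021) and Ene, Nguyen and Vladu (2025) obtain respectively $n^{1/3}$ and $p^{1/3}$ times a supremum-norm diameter.

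These results hold for arbitrary responses. The rescaled least-squares estimator of Erdogdu, Bayati and Dicker (2016) is much cheaper, but its guarantees require a random design with Gaussian-like behavior.

We show that neither price has to be paid when the mean model is right. About $\sqrt B$ fits give the optimal worst-case risk, both up to logarithmic factors, with no condition on the design. For example, if all success probabilities in a logistic model lie in $[n^{-c},1-n^{-c}]$, then $O(\log^3 n)$ fits suffice. Under a leverage condition of the classical type, our estimator can also start the one-step method, which then needs no assumption on an initial estimator.

The essential change is to let the weights depend on the responses. For binary data we use the local case-control weights that Fithian and Hastie (2014) introduced for subsampling. For counts we use an analogue related to the logistic device of Baddeley *et al.* (2014). Our small outer steps resemble boosting (Friedman, Hastie and Tibshirani, 2000), and the inner iteration is that of Nesterov (2004). The outer iterates may leave the linear model, a freedom that Foster *et al.* (2018) used to remove exponential factors from regret bounds. To our knowledge, the dimension-free count and the accompanying lower bounds are new.

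Section 2 defines the estimator, Section 3 gives its sampling properties and Section 4 treats examples. Section 5 contains the lower bounds and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Estimation with response-dependent weights

### 2.1 Quasi-likelihood

Let $Y_1,\dots,Y_n$, $n\ge2$, be independent with means $m_i=\mu(\eta_i)$. We treat two cases:

- the logistic case, with $Y_i\in[0,1]$, $\mu(t)=e^t/(1+e^t)$ and $\kappa=1$;
- the Poisson case, with $Y_i\ge0$, $\mu(t)=e^t$ and $\kappa=0$.

In both, the variance function is $V(m)=m-\kappa m^2$ and $\mu'=V(\mu)$. The responses need not be Bernoulli or Poisson.

Operations on vectors are coordinatewise. Given fixed prior weights $K_i\in(0,1]$, write $S[u]=\sum_iK_iu_i$. For a global fit $K_i=1$, and for a local fit the $K_i$ are kernel weights. Let $\mathcal M\subset\mathbb R^n$ be the column space of a fixed design matrix of rank $p\ge1$. The maximum quasi-likelihood fit $v_{ML}$, when it exists, maximizes
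$$Q(v)=S\Big[Yv-\int_0^v\mu(u)\,du\Big],\qquad v\in\mathcal M .$$

One *fit* is an exact evaluation of
$$P_wz=\arg\min_{v\in\mathcal M}S[w(z-v)^2]$$
for positive weights $w$ and a working response $z$.

### 2.2 The weights

For a current estimate $\theta\in\mathbb R^n$ of $\eta$, put
$$r=Y-\mu(\theta),\qquad w=Y+\mu(\theta)-2\kappa Y\mu(\theta).\tag{2.1}$$
Then $w>0$ and $|r|\le w$. For binary data $w=|Y-\mu(\theta)|$, and for counts $w=Y+\mu(\theta)$.

For fixed $\theta$, the mean of $w$ is $\bar w(\theta)=m+\mu(\theta)-2\kappa m\mu(\theta)$. With $\tau(t)=\tanh(t/2)$, direct calculation gives in both cases
$$m-\mu(\theta)=\bar w(\theta)\,\tau(\eta-\theta).\tag{2.2}$$
Thus $r-w\tau(v-\theta)$ has mean zero at $v=\eta$, however poor $\theta$ may be. Moreover, its derivative in $v$ is bounded in absolute value by $w/2$ on the whole line. Fisher's weight $V\{\mu(\theta)\}$ controls the derivative of the usual score only near $\theta$.

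### 2.3 The estimator and its one-step version

Let $B\ge2$ be a bound on $\max_i|\eta_i|$, and set
$$\ell=3\log(nB),\qquad L=\min(B,\ell),\qquad \lambda=\frac1{1000B},$$
$$N=\lceil480L\ell\rceil,\qquad T=\lceil4\lambda^{-1/2}\log(1/\lambda)\rceil .$$
Write $[x]_c$ for the truncation of $x$ to $[-c,c]$.

Start from $\theta_0=0$. In round $j=0,\dots,N$, put $\theta=\theta_j$ and compute $r$ and $w$ from (2.1). Set $u_0=y_0=P_w\theta$, and for $k=0,\dots,T-1$ let
$$\begin{aligned}u_{k+1}&=P_w\{y_k+r/w-\tau(y_k-\theta)-\lambda(y_k-\theta)\},\\ y_{k+1}&=u_{k+1}+\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\,(u_{k+1}-u_k).\end{aligned}\tag{2.3}$$
This approximately solves a ridged version of the estimating equation in Section 2.2. Finish the round with
$$v_j=u_T,\qquad \theta_{j+1}=\Big[\theta_j+\tfrac1{30}[v_j-\theta_j]_1\Big]_L.\tag{2.4}$$

There are two outputs. The vector $\hat\theta=\theta_N$ estimates the means through $\mu(\hat\theta)$. The vector $\hat v=v_N$ lies in $\mathcal M$ and provides regression coefficients.

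Throughout, $C$ and $c$ denote positive absolute constants whose values may change. The number of fits is
$$(N+1)(T+1)\le C\sqrt B\,(\log B)\,L\ell.\tag{2.5}$$
Only $N+1$ different weight vectors occur, and the remaining work is $O(n)$ operations per fit.

Finally, let $v^{(0)}=\hat v$, and obtain $v^{(k+1)}$ from $v=v^{(k)}$ by the Newton step
$$v^{(k+1)}=P_{V\{\mu(v)\}}\Big(v+\frac{Y-\mu(v)}{V\{\mu(v)\}}\Big).\tag{2.6}$$
Thus $v^{(1)}$ is the one-step estimator started from $\hat v$.

## 3 Sampling properties

We use the following conditions.

1. $\max_i|\eta_i|\le B$. In the Poisson case, also $\max_im_i\le n$.
2. For some $\phi\ge1$, $E\exp\{\sigma(Y_i-m_i)\}\le\exp\{\phi\sigma^2V(m_i)\}$ for all $i$ and all $|\sigma|\le1/\phi$.
3. There is an $f\in\mathcal M$ with $\max_i|f_i-\eta_i|\le1/10$.

Condition 2 holds with $\phi=1$ throughout the logistic case and for Poisson counts. Larger values allow overdispersion. The estimator uses neither $\phi$ nor $f$.

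Define
$$\|u\|_V^2=S[V(m)u^2],\qquad a=\|f-\eta\|_V^2,\qquad R=La+\phi\,p\,L^4\ell^2 .$$
For a correct mean model, take $f=\eta$, so that $a=0$. Let
$$\mathrm{KL}(\theta)=\int_\eta^\theta\{\mu(u)-m\}\,du$$
coordinatewise. This is the Bernoulli or Poisson Kullback–Leibler divergence.

**Theorem 1.** *Under Conditions 1–3, for every design, the estimators computed with the number of fits in (2.5) satisfy*
$$E\,S[\mathrm{KL}(\hat\theta)]\le CR,\qquad E\,S\big[V(m)\min\{1,(\hat v-\eta)^2\}\big]\le CR .$$

The design may be arbitrarily ill conditioned, and $v_{ML}$ need not exist. The risk bound depends on $B$ only logarithmically. Order $p$ is unavoidable in the worst case, as a one-way layout with $p$ cells shows.

The logarithmic loss disappears when the leverages are small. Put
$$\Lambda=\max_{0\ne u\in\mathcal M}\|u\|_\infty^2/\|u\|_V^2 .$$
For a design matrix of full column rank with rows $x_i^T$, this is $\max_ix_i^TI^{-1}x_i$, where $I=\sum_iK_iV(m_i)x_ix_i^T$.

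**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Assume Conditions 1–3, let $0<\delta<1$, and suppose that $\gamma=C_0\Lambda R/\delta\le1/2$. Then, with probability at least $1-\delta$, $v_{ML}$ exists and*
$$\|v^{(k)}-v_{ML}\|_V\le\Lambda^{-1/2}\gamma^{2^{k-1}}\qquad\text{for all }k\ge0 .$$

Along a sequence of problems with $\Lambda R^2\to0$, one step gives $\|v^{(1)}-v_{ML}\|_V=o_P(1)$. Every contrast, standardized by the information, then has the same limiting distribution under the two estimators whenever either has one. If only $\Lambda R\to0$, the same holds after $O(\log\log R)$ steps.

For a correct model with bounded $\phi$, the condition $\Lambda R\to0$ is $p\Lambda\to0$ up to logarithmic factors. Conditions of this type are customary in likelihood theory with many parameters (Haberman, 1977). It concerns the information at the true parameter only. Any fixed design with a fixed parameter meets it under increasing replication.

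## 4 Applications to specific models

In this section Conditions 1 and 2 hold with bounded $\phi$.

### 4.1 Parametric logistic and Poisson regression

Let $\eta\in\mathcal M$ and $K_i=1$. For bounded $B$, the estimator uses $O(\log n)$ fits and has risk $O(p\log^2n/n)$ per observation.

Rare events call for $B$ of order $\log n$. The estimator then uses $O(\log^{5/2}n\,\log\log n)$ fits and has risk $O(p\log^6n/n)$ per observation. In this range, the counts for general designs reviewed in Section 1 are powers of $n$ or $p$.

### 4.2 Local polynomial fitting

Apply the method to the observations in a window of bandwidth $h$, with $\mathcal M$ the polynomials of degree $q$. Suppose that $\eta$ and its derivative of order $q+1$ are bounded, that the window holds of order $nh$ points, and that $\Lambda=O\{1/(nh)\}$.

If $h\to0$ and $nh\to\infty$, then $R=O\{nh^{2q+3}+\log^2(nh)\}$ and
$$\|v^{(1)}-v_{ML}\|_V=O_P(R/\sqrt{nh})=o_P\{1+(nh^{2q+3})^{1/2}\}.$$
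This recovers the equivalence of Fan and Chen (1999) for our two models. If $\eta$ is itself a polynomial of degree at most $q$, then $a=0$ and $h$ need not tend to zero. The equivalence thus extends to the parametric end of the bandwidth range.

### 4.3 Generalized additive models

Let $\eta$ be a sum of a fixed number of bounded univariate functions on $[0,1]$, each with a bounded derivative of order $s$. Let $\mathcal M$ consist of sums of piecewise polynomials of degree $s-1$ on about $n^{1/(2s+1)}$ equal intervals.

By Theorem 1, $O(\log n)$ additive least-squares fits give risk $O(n^{-2s/(2s+1)}\log^2n)$ per observation. No restriction is placed on the dependence among the covariates.

## 5 Comparisons with other least-squares procedures

To separate computational error from sampling error, we pass to the infinite-sample limit. A *population* is a pair $(X,Y)$ in which $X$ is a finitely supported random vector of any dimension, $Y$ is binary, and
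$$P(Y=1\mid X)=\mu(\eta),\qquad \eta=\beta^TX,\qquad|\eta|\le B .$$

A *$k$-fit procedure* computes $v_1,\dots,v_k$ in turn, where $v_j$ is the linear function of $X$ minimizing $E\,w_j(z_j-v)^2$. The weight $w_j>0$ and the working response $z_j$ are functions of $(Y,v_1,\dots,v_{j-1})$. The output $\hat\theta$ is a function of $(v_1,\dots,v_k)$, and its risk is $E\,\mathrm{KL}(\hat\theta)$.

All these functions are arbitrary and may be chosen with full knowledge of the population. The class therefore allows line searches, momentum, truncation and recalibration, and it contains our estimator. It is similar in spirit to the general first order methods of Celentano, Montanari and Wu (2020).

We say that the weights are *response-free* if each $w_j$ is a function of $(v_1,\dots,v_{j-1})$ alone. This covers Fisher scoring, its damped and accelerated versions, and fixed-weight methods.

Let $k^*(B,\varepsilon)$ be the least $k$ such that every population admits a $k$-fit procedure with risk at most $\varepsilon$. Define $k_0(B,\varepsilon)$ in the same way for response-free weights.

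**Theorem 3.** *For the logistic populations and procedures just defined, and all $B\ge2$, the following hold.*

*(a) If $0<\varepsilon\le1/100$, then*
$$c\sqrt B\,\log\frac1\varepsilon\ \le\ k^*(B,\varepsilon)\ \le\ C\sqrt B\,(\log B)\min\Big(B,\log\frac B\varepsilon\Big)\log\frac B\varepsilon .$$
*The upper bound is attained by the procedure of Section 2.3 with $\ell=\log(1000B^3/\varepsilon)$, which uses only $B$ and $\varepsilon$.*

*(b) If $0<\varepsilon\le e^{-2B}/200$, then*
$$k_0(B,\varepsilon)\ge c\,B^{-1}e^{B/2}\log\frac1\varepsilon .$$

For fixed $B$, the number of fits is thus exactly of order $\log(1/\varepsilon)$. In particular, no procedure in this class with a fixed number of fits is Fisher consistent for all designs.

The theorem also separates the two kinds of weights. At $\varepsilon=e^{-2B}/200$, response-dependent weights need $O(B^{5/2}\log B)$ fits, whereas response-free weights need at least $ce^{B/2}$.

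## 6 Concluding remarks

Under Conditions 1–3, the number of least-squares fits needed for nearly optimal risk does not grow with the number of parameters or with the conditioning of the design. With small leverages, the same is true of computing the maximum quasi-likelihood estimator.

Our results have several limits. They concern two canonical links and exact fits. The constants were chosen for ease of proof, and we have not studied numerical performance. We do not know whether the logarithmic factors in Theorem 1 can be removed without a leverage condition. Finally, Theorem 3 does not cover procedures that inspect individual covariates or leverages.

## Appendix: Proofs of Theorems 1–3

### A.1 Three lemmas

Note that $L\ge\max(2,\log B)$, and that $\eta_i\le L$ in the Poisson case. Call observation $i$ *moderate* if $|\eta_i|\le L$ and *extreme* otherwise. Extreme observations exist only when $L=\ell$, and they have $V(m_i)\le e^{-\ell}$.

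We drop the index $i$. For $|\theta|\le L$ and real $s$, put
$$t=\eta-\theta,\qquad d_0=t\tau(t),\qquad d=\{\tau(s)-\tau(t)\}(s-t),$$
$$J=\bar w(\theta)d_0,\qquad D=\bar w(\theta)d .$$
By (2.2), $J=\{m-\mu(\theta)\}t$.

The function $\tau$ is increasing and $\frac12$-Lipschitz, and $t/\tau(t)=t+2t/(e^t-1)$. Hence
$$\tau(t)^2\le d_0/2,\qquad\{\tau(s)-\tau(t)\}^2\le d/2,\qquad 2|\tau(t)|\le|t|\le(2+|t|)|\tau(t)|.\tag{A.1}$$
Also
$$\min\{1,(s-t)^2\}\le5(d+d_0).\tag{A.2}$$
Indeed, $d_0\ge\tau(1)>1/5$ if $|t|\ge1$. Otherwise use $\tau'\ge1/5$ on $[-2,2]$.

Next,
$$V(m)\le\bar w\le4V(m)+J/2,\qquad|\bar w'(\theta)|\le\bar w(\theta).\tag{A.3}$$
To see this, note that $\bar w$ equals $m(1-\mu)+(1-m)\mu$ or $m+\mu$. It therefore dominates both $V(m)$ and $V(\mu)$, while $\bar w'=(1-2\kappa m)V(\mu)$. This also shows that the derivative bound holds for all real $\theta$. The remaining inequality follows from
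$$\bar w-2V(m)=(\mu-m)(1-2\kappa m)\le\bar w|\tau(t)|\le\bar w\{1+\tau(t)^2\}/2\le\bar w/2+J/4 .$$

We measure progress by the potential
$$\Phi(\theta)=\int_\eta^\theta\bar w(u)(u-\eta)\,du\ \ge0.$$

**Lemma 1.** *For $|\theta|\le L$,*
$$2\,\mathrm{KL}(\theta)\le\Phi(\theta),\qquad J/6\le\Phi(\theta)\le4LJ.\tag{A.4}$$
*For every real $s$, the point $\theta^+=[\theta+[s]_1/30]_L$ satisfies*
$$\Phi(\theta^+)\le\Phi(\theta)-(J-13D)/60+4B^2e^{-\ell}.\tag{A.5}$$

*Proof.* By (2.2) and (A.1), $2\,\mathrm{KL}\le\Phi\le(2+|t|)\mathrm{KL}$. Monotonicity of $\mu$ gives $\mathrm{KL}\le J$.

We claim that $\mathrm{KL}\le(2L+2)|\mu(\theta)-m|$. For a moderate observation this follows from $|t|\le2L$. If $\eta<-L$, split the integral defining $\mathrm{KL}$ at $-L$. The part over $[-L,\theta]$ is at most $2L\{\mu(\theta)-m\}$. The part over $[\eta,-L]$ is at most $2\{\mu(-L)-m\}$, because $\mu\le2\mu'$ on the negative half-line. The case $\eta>L$ occurs only in the logistic model and is symmetric. The claim follows, and so $\Phi\le(2L+4)J\le4LJ$.

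For the lower bound on $\Phi$, keep only the part of its integral within distance $\min(1,|t|/2)$ of $\theta$. This distance is at least $|\tau(t)|$. On that part, $\bar w(u)\ge\bar w(\theta)/e$ and $|u-\eta|\ge|t|/2$. Thus $\Phi\ge J/(2e)$, which proves (A.4).

Put $\chi=[s]_1$, so that $|\tau(s)|\le|\chi|\le\sqrt5\,|\tau(s)|$. We show that
$$t\chi\ge d_0-6d,\qquad(1+|t|)\chi^2\le15(d_0+d).\tag{A.6}$$
For the first inequality, assume by symmetry that $t\ge0$. If $s\ge t/2$, then $\chi\ge\tau(t)$. If $s<t/2$, then $2d\ge d_0-t\tau(s)$. Now use $\chi\ge\tau(s)$ when $s\ge0$, and $\chi\ge3\tau(s)$ when $s<0$.

For the second, (A.1) gives $\tau(s)^2\le d_0+d$, which settles the case $|t|\le2$. If $|t|>2$, then $1+|t|\le2d_0$, since $\tau(2)>3/4$.

By (A.3), $|\Phi''|\le2\bar w(\theta)(1+|t|)$ within distance $1/30$ of $\theta$. Since $\Phi'(\theta)=-\bar wt$, Taylor's theorem and (A.6) give
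$$\Phi(\theta+\chi/30)\le\Phi(\theta)-\frac{J-6D}{30}+\frac{J+D}{60}.$$
Truncation to $[-L,L]$ can increase $\Phi$ only for an extreme observation, and only by moving the point to the endpoint nearer to $\eta$. At that endpoint $J\le Be^{-\ell}$, so $\Phi\le4B^2e^{-\ell}$ by (A.4). This proves (A.5). ∎

We next show that each round makes $D$ small relative to $J$. Let $A=L$ for moderate observations and $A=B$ for extreme ones. In a round with $\theta=\theta_j$ and $v=v_j$, define
$$\epsilon=f-\eta,\qquad g=f-\theta=t+\epsilon,\qquad x=v-f,\qquad\tilde x=[x]_{9A},\qquad s=\tilde x+g,$$
$$b=\{1-2\kappa\mu(\theta)\}\big[\{\tau(s)+\lambda\tilde x/4\}\tilde x-\lambda g^2\big]-\tilde x.\tag{A.7}$$
From now on, $D$ is evaluated at this $s$. Since $|g|\le3A$, we have $[s]_1=[v-\theta]_1$. Thus (A.5) applies to the update (2.4).

**Lemma 2.** *In every round, $S[D/2-J/125]\le2a+S[(m-Y)b]$.*

*Proof.* Give $\mathcal M$ the inner product $S[wuu']$, with norm $\|\cdot\|$. The function
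$$G(v)=S\big[w\{2\log\cosh((v-\theta)/2)+\lambda(v-\theta)^2/2\}-r(v-\theta)\big]$$
is $\lambda$-strongly convex. Its gradient $P_w\{\tau(v-\theta)+\lambda(v-\theta)-r/w\}$ is 1-Lipschitz.

Iteration (2.3) is Nesterov's constant-momentum method for $G$. For any function with these two properties and minimizer $v^*$, that method satisfies
$$G(u_k)-G(v^*)\le e^{-k\sqrt\lambda}\|u_0-v^*\|^2$$
(Nesterov, 2004, Section 2.2.1). By strong convexity and the choice of $T$,
$$\|v-v^*\|\le\sqrt{2\lambda^3}\,\|u_0-v^*\|\le(\lambda/12)\|u_0-v^*\| .$$
Since $\|u_0-f\|=\|P_wg\|\le\|g\|$, the triangle inequality gives $\|v-v^*\|\le(\lambda/6)(\|g\|+\|x\|)$. Therefore
$$\langle\nabla G(v),x\rangle\le\|v-v^*\|\,\|x\|\le(\lambda/4)(\|x\|^2+\|g\|^2).$$
Using $v-\theta=x+g$ and $(x+g)x\ge(x^2-g^2)/2$, we obtain $S[Z(x)]\le0$, where
$$Z(x)=\big[w\{\tau(x+g)+\lambda x/4\}-r\big]x-\lambda wg^2 .$$

If $x\ge9A$, then $x+g\ge6A\ge\log(8/\lambda)$. As $1-\tau(y)\le2e^{-y}$, it follows that $\tau(x+g)+\lambda x/4\ge1$. Because $|r|\le w$, the square bracket is nonnegative and increasing on this range. Hence $Z$ increases on $[9A,\infty)$, and likewise it decreases on $(-\infty,-9A]$. Consequently
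$$S[Z(\tilde x)]\le0.\tag{A.8}$$
This step removes the need to control the largest fitted value.

The quantity $Z(\tilde x)$ is affine in $Y$ and equals $\bar Z+(Y-m)b$. By (2.2),
$$\bar Z=\bar w\big[\{\tau(s)-\tau(t)\}(s-t-\epsilon)+\lambda\tilde x^2/4-\lambda(t+\epsilon)^2\big].$$
By (A.1), $|\epsilon|\,|\tau(s)-\tau(t)|\le d/2+\epsilon^2/4$ and $t^2\le3Bd_0$. Using also (A.3) and $\epsilon^2\le1/100$,
$$\bar Z\ge D/2-6\lambda BJ-(1/4+2\lambda)\bar w\epsilon^2\ge D/2-J/125-2V(m)\epsilon^2 .$$
Substitution in (A.8) finishes the proof. ∎

**Lemma 3.** *There is a random variable $\Xi\ge0$ with $E\,\Xi\le C\phi pL^3\ell^2$ such that, in every round,*
$$S[(m-Y)b]\le(S[D+J]+a)/200+\Xi .$$

*Proof.* From (A.7), $|b|\le3|\tilde x|+|g|\le30A$. Moreover $E|Y-m|\le2V(m)$. In the Poisson case this follows from $E|Y-m|=2E(m-Y)_+$. In the logistic case it follows from $|Y-m|\le Y(1-m)+(1-Y)m$.

In every round, the extreme observations contribute at most $30B\sum_{\rm extreme}|Y_i-m_i|$. The expectation of this bound is at most $60Bne^{-\ell}\le4$.

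For a moderate observation, $|s-t|\le10L$ and $|t|\le2L$. Since $b^2\le C\{(s-t)^2+t^2+\epsilon^2\}$, inequalities (A.1)–(A.3) give
$$V(m)b^2\le C_1L^2\{D+J+V(m)\epsilon^2\}$$
for an absolute constant $C_1\ge1$. Put $\sigma=1/(200C_1\phi L^2)$ and
$$W(b)=\sum_{\rm moderate}K_i\{(m_i-Y_i)b_i-\sigma\phi V(m_i)b_i^2\}.$$
It suffices to bound $E\sup W(b)_+$. The supremum is over all $b$ generated by (2.4) and (A.7), in any round, from any sequence $(v_0,\dots,v_N)\in\mathcal M^{N+1}$. This set of vectors is nonrandom.

For fixed $b$, we have $|\sigma K_ib_i|\le1/\phi$ and $K_i^2\le K_i$. Condition 2 and independence give $Ee^{\sigma W(b)}\le1$. The expected maximum of $W_+$ over $M$ fixed vectors is therefore at most $\sigma^{-1}\log(M+1)$.

To discretize, let $\Delta=1/(Ln^2)$. Call two members of $\mathcal M$ equivalent if they satisfy the same inequalities among
$$v_i\ge k\Delta,\qquad1\le i\le n,\quad k\in\mathbb Z,\quad|k|\le11B/\Delta+1 .$$
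There are $n'\le25n^3B^2$ inequalities. In a space of dimension $p$, the standard count for hyperplane arrangements gives at most $(n'+1)^p$ classes. Equivalent vectors have truncations $[v]_{11B}$ within $\Delta$ of each other in supremum norm.

Both (2.4) and (A.7) depend on $v_j$ only through $[v_j]_{11B}$. The update (2.4) is 1-Lipschitz in $(\theta_j,v_j)$ for the maximum norm. Replacing every $v_j$ by a fixed representative of its class therefore changes each $\theta_j$ and $\tilde x$ by at most $\Delta$.

This changes the moderate coordinates of $b$ by at most $CL\Delta$. It changes $W(b)$ by at most $CL\Delta\sum_i\{|Y_i-m_i|+V(m_i)\}$, whose expectation is at most $CL\Delta n^2=C$.

We may thus take $M=(N+1)(n'+1)^{p(N+1)}$. Then $\log(M+1)\le CpL\ell^2$, and the result follows. ∎

### A.2 Proof of Theorem 1

Lemmas 2 and 3 give $0.495\,S[D]\le0.013\,S[J]+2.005\,a+\Xi$. Hence, in every round,
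$$S[D]\le S[J]/26+5a+3\Xi.\tag{A.9}$$
Sum (A.5) over the observations and apply (A.9) and (A.4). Since $4nB^2e^{-\ell}\le1$,
$$S[\Phi(\theta_{j+1})]\le\Big(1-\frac1{480L}\Big)S[\Phi(\theta_j)]+C(a+\Xi+1).$$
At $\theta_0=0$ we have $J\le nB$, so $S[\Phi(\theta_0)]\le4n^2B^2\le e^\ell$. The choice of $N$ gives
$$S[\Phi(\theta_N)]\le CL(a+\Xi+1).$$
The first assertion follows from (A.4) and Lemma 3.

In round $N$ we have $\hat v-\eta=x+\epsilon$ and $s-t=\tilde x+\epsilon$. Thus $\min\{1,(\hat v-\eta)^2\}=\min\{1,(s-t)^2\}$. By (A.2) and (A.3), the second loss is at most $5S[D+J]$. By (A.9) and (A.4), this is at most $C\{S[\Phi(\theta_N)]+a+\Xi\}$. Taking expectations completes the proof. ∎

### A.3 Proof of Theorem 2

Condition 2 implies $\mathrm{var}(Y_i)\le2\phi V(m_i)$. Also $|m-\mu(f)|\le2V(m)|\epsilon|$, since $\log V\{\mu(\cdot)\}$ is 1-Lipschitz. Let
$$U=\sup\{S[(Y-\mu(f))u]:u\in\mathcal M,\ \|u\|_V=1\}.$$
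Expansion in an orthonormal basis shows that $EU^2\le C(\phi p+a)$.

Put $\omega^2=C_2R/\delta$ for a large absolute constant $C_2$. By Theorem 1 and Markov's inequality, with probability at least $1-\delta$,
$$U\le\omega/10,\qquad S[V(m)\min\{1,(\hat v-f)^2\}]\le\omega^2 .$$
Work on this event and take $C_0=200C_2$. Then $\sqrt\Lambda\,\omega\le1/20$.

Suppose that $\|\hat v-f\|_\infty>1$. The vector $u=(\hat v-f)/\|\hat v-f\|_\infty$ satisfies $u^2\le\min\{1,(\hat v-f)^2\}$. This gives $1\le\Lambda\|u\|_V^2\le\Lambda\omega^2$, a contradiction. Hence $\|\hat v-f\|_V\le\omega$.

On the ball $\{v\in\mathcal M:\|v-f\|_V\le3\omega\}$ we have $\|v-\eta\|_\infty\le1/4$, and so
$$V(m)/2\le V\{\mu(v)\}\le2V(m).\tag{A.10}$$
For $u\in\mathcal M$ with $\|u\|_V=\omega$, it follows that $Q(f+u)-Q(f)\le\omega^2/10-\omega^2/4<0$. Since $Q$ is strictly concave, $v_{ML}$ exists and $\|v_{ML}-f\|_V\le\omega$.

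Put $\Delta_k=v^{(k)}-v_{ML}$ and suppose that $\|\Delta_k\|_V\le2\omega$, as holds for $k=0$. By (2.6) and the likelihood equations, for all $u\in\mathcal M$,
$$S[V\{\mu(v^{(k)})\}\Delta_{k+1}u]=S\big[\big(V\{\mu(v^{(k)})\}\Delta_k-\mu(v^{(k)})+\mu(v_{ML})\big)u\big].$$
By $|\mu''|\le V(\mu)$ and (A.10), the factor multiplying $u$ on the right is at most $V(m)\Delta_k^2$ in absolute value. Taking $u=\Delta_{k+1}$ gives
$$\|\Delta_{k+1}\|_V\le2\|\Delta_k\|_\infty\|\Delta_k\|_V\le2\sqrt\Lambda\,\|\Delta_k\|_V^2\le2\omega .$$
By induction, $2\sqrt\Lambda\|\Delta_k\|_V\le(4\sqrt\Lambda\,\omega)^{2^k}\le\gamma^{2^{k-1}}$. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Take $\ell=\log(1000B^3/\varepsilon)$ and $f=\eta$, and replace $S$ by expectation. Lemmas 1 and 2 hold with the same proofs. Since $b$ is a function of $X$, we have $E(m-Y)b=0$. Therefore $ED\le EJ/26$, and
$$E\Phi(\theta_{j+1})\le\{1-1/(480L)\}E\Phi(\theta_j)+4B^2e^{-\ell}.$$
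As $\Phi(0)\le4B^2$, we get $E\Phi(\theta_N)\le2000B^3e^{-\ell}=2\varepsilon$. Now use (A.4) and (2.5).

**Lower bounds.** We construct a design in which each fit reaches only one new covariate. Chains of this kind go back to Nemirovski and Yudin (1983). Here the chain must also be compatible with a correctly specified model and with adaptive weights.

**Lemma 4.** *Let $\eta$ have a nondegenerate, finitely supported law on $[-B,B]$. Put $m=\mu(\eta)$ and suppose that $\rho=\mathrm{corr}(\eta,m)<1$. For each $k$ there is a population with $k+2$ covariates on which every $k$-fit procedure with response-free weights has risk at least*
$$2\,\mathrm{var}(m)\Big(\frac{1-\rho}{1+\rho}\Big)^k .$$
*If the law of $\eta$ is symmetric about zero, this holds for all $k$-fit procedures.*

*Proof.* Since $\mu$ is increasing, $\rho>0$. Let $\xi=\eta-E\eta$, and let $\zeta$ be the positive multiple of $m-Em$ with the same variance as $\xi$. Put
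$$F=(\xi+\zeta)/2,\qquad\pi=2\rho/(1+\rho)\in(0,1).$$
Given $\eta$, let $Y$ be Bernoulli with mean $m$.

The variable $\pi F-\xi$ has mean zero and is uncorrelated with $\zeta$, hence with $m$. Every function $\psi$ of a binary variable is affine, so
$$E\{\psi(Y)(\pi F-\xi)\}=0.\tag{A.11}$$
Also $F(\xi-F)=(\xi^2-\zeta^2)/4$ has mean zero. Thus
$$E\{\psi(Y)F(\xi-F)\}=0\tag{A.12}$$
for constant $\psi$. In the symmetric case, $F(\xi-F)$ is an even function of $\eta$ and $E(Y\mid|\eta|)=1/2$. Then (A.12) holds for every $\psi$.

Let $\nu$ be a positive integer variable, independent of $(\eta,Y)$, with $P(\nu>j)=(1-\pi)^j$. Define the covariates
$$X_0=1,\qquad X_l=\xi\,1\{\nu<l\}+F\,1\{\nu=l\}\quad(1\le l\le k),\qquad X_{k+1}=\xi .$$
This is a population, since $\eta=(E\eta)X_0+X_{k+1}$.

We show by induction that $v_j\in\mathrm{span}(X_0,\dots,X_j)$. Suppose that this holds for the first $j$ fits, where $0\le j<k$. On $\{\nu>j\}$ those fits are constant. On that event, the next weight and working response are therefore functions $w(Y)$ and $z(Y)$. For response-free weights, $w(Y)$ is constant.

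Let $v$ be the next fit computed over $\mathrm{span}(X_0,\dots,X_{j+1})$ only. On $\{\nu>j\}$ it has the form $\alpha+\alpha'F1\{\nu=j+1\}$. For $l>j+1$, put $H=X_l-X_{j+1}$. Then $H=0$ on $\{\nu\le j\}$ and $H=\xi-F$ on $\{\nu=j+1\}$.

For $j<l\le k$,
$$E(X_l\mid\eta,Y,\nu>j)=\xi+(1-\pi)^{l-j-1}(\pi F-\xi),$$
and the same conditional mean for $X_{k+1}$ is $\xi$. Hence $E(H\mid\eta,Y,\nu>j)=c_l(\pi F-\xi)$ for some real number $c_l$. It follows that
$$\begin{aligned}E\{w_{j+1}(z_{j+1}-v)H\}={}&c_lP(\nu>j)\,E[w(Y)\{z(Y)-\alpha\}(\pi F-\xi)]\\&-\alpha'P(\nu=j+1)\,E\{w(Y)F(\xi-F)\}.\end{aligned}$$
Both terms vanish, by (A.11) and (A.12). So $v$ satisfies the normal equations for all the covariates, and $v_{j+1}=v$.

The output is therefore constant on $\{\nu>k\}$. This event is independent of $\eta$ and has probability $\{(1-\rho)/(1+\rho)\}^k$. Pinsker's inequality $\mathrm{KL}(\theta)\ge2\{m-\mu(\theta)\}^2$ finishes the proof. ∎

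For part (a), let $\eta$ be symmetric with $P(|\eta|=B)=1/B$ and $P(|\eta|=1)=1-1/B$. Here $m-\frac12=\tau(\eta)/2$, and
$$E\eta\tau(\eta)\le3/2,\qquad E\eta^2\ge B,\qquad E\tau(\eta)^2\ge\tau(1)^2>1/5 .$$
Thus $\rho\le4/\sqrt B$ and $2\,\mathrm{var}(m)\ge1/10$.

For part (b), let $\eta=0$ with probability $q=e^{-B}$. Otherwise let $\eta$ equal $-B$ or $1-B$ with equal probabilities. Then
$$\mathrm{var}(\eta)\ge(1-q)/4\ge1/5,\qquad\mathrm{var}(m)\ge q(1-q)\{\tfrac12-\mu(-1)\}^2\ge q/22,$$
$$\mathrm{cov}(\eta,m)\le E\{(\eta+B)m\}\le q(e+B)/2\le1.2\,qB .$$
Thus $\rho\le13Be^{-B/2}$ and $2\,\mathrm{var}(m)\ge e^{-B}/11$.

In both families, $\mu$ is not affine on the support of $\eta$, so $\rho<1$. Moreover $\rho$ is continuous in $B\ge2$ and tends to zero as $B\to\infty$. It is therefore bounded away from one, and $\log\{(1+\rho)/(1-\rho)\}\le C\rho$.

In each case, the stated range of $\varepsilon$ ensures that $2\,\mathrm{var}(m)\ge\sqrt\varepsilon$. By Lemma 4, risk at most $\varepsilon$ requires $C\rho k\ge\frac12\log(1/\varepsilon)$. Substituting the two bounds on $\rho$ proves both lower bounds. ∎
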